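# Riemannian trust-region methods with truncated CG: global convergence for secant models that are bounded only from below

Claude

*Autonomous unpublished manuscript*

## Abstract

The global convergence theorem of Absil, Baker and Gallivan for Riemannian trust-region methods assumes uniformly bounded model Hessians. We show that if the subproblems are solved by truncated conjugate gradients with the usual residual test, then the upper bound is needed only along the previous step. It is not needed at all when the model Hessian does not increase. We work in finite dimension $d$, with a positive acceptance threshold and a cost function that is bounded below and satisfies Lipschitz-type conditions. In this setting the gradient tends to zero for every positive semidefinite secant update, with arbitrary skipping, however fast the model Hessians grow. This covers the BFGS and DFP updates on nonconvex problems. For the same solver, the limit inferior in the theorem of Powell and Toint becomes a limit. With a constant forcing term and a fixed curvature bound along each accepted step, an $\varepsilon$-stationary point is found in $O(d^4\varepsilon^{-2})$ iterations. Examples show that the general theorem fails both for Cauchy steps and for exact subproblem solutions.

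**Key words.** Optimization on manifolds, trust-region, truncated conjugate-gradient, quasi-Newton update, unbounded Hessian approximation, global convergence.

## 1 Introduction

Many problems in numerical linear algebra and data analysis ask for a minimizer of a smooth cost function $f$ on a Riemannian manifold. A standard tool is the Riemannian trust-region (RTR) method of Absil, Baker and Gallivan [ABG07]. At each iterate $x_k$ it builds a quadratic model on the tangent space from the gradient and a symmetric operator $H_k$. The model is usually minimized approximately by the truncated conjugate-gradient (tCG) method of Steihaug [Ste83] and Toint [Toi81].

The global convergence theorem [ABG07, Thm. 4.4] gives $\operatorname{grad}f(x_k)\to0$ under Lipschitz-type conditions on $f$, provided that $\sup_k\|H_k\|<\infty$. The $O(\varepsilon^{-2})$ complexity bound of [BAC19] and the analysis of the Riemannian SR1 method in [HAG15] also assume bounded operators. This assumption is mild when $H_k$ is the Hessian. For quasi-Newton updates it is a hypothesis on the run that cannot be checked in advance.

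In $\mathbb R^d$, weaker hypotheses have a long history. Powell [Pow75, Pow84] allowed $\|H_k\|$ to grow, in the second paper linearly in $k$. Toint [Toi88] reached the condition

$$\sum_{k}\frac1{1+\max_{j\le k}\|H_j\|}=\infty. \tag{1}$$

These results conclude that the limit inferior of the gradient norm is zero. A full limit is derived in [CGT00, §8.4] under a further assumption. Complexity under growth conditions is studied in [LO23, DHO24]. For linear growth, the sharp bound of [DHO24] is exponential in $\varepsilon^{-2}$.

All of these conditions limit the size of $H_k$. The BFGS update grows at most linearly on convex functions with Lipschitz gradient. On nonconvex functions it adds a term of norm $\|y\|^2/\langle s,y\rangle$, for which there is no a priori bound. With line searches, BFGS can fail on nonconvex problems [Dai02, Mas04]. The known remedies safeguard the model [Car87] or restrict the update [LF01, HAG18]. We know of no earlier convergence theorem for BFGS or DFP trust-region methods on nonconvex functions that needs neither a safeguard nor a growth assumption.

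The purpose of this paper is to prove such a theorem for the RTR-tCG algorithm of [ABG07], with the algorithm left as it is. We keep a lower bound $H_k\succeq-\beta I$. We ask that each new operator either have curvature at most $\beta$ along the step just computed, or be no larger than its predecessor. Under the assumptions of [ABG07, Thm. 4.4] on the cost function and the retraction, the gradient then tends to zero (Theorem 4.6 and Corollary 4.7). The theorem also allows $\beta$ to grow, and in that form it includes (1).

The mechanism is as follows. With unbounded operators, the danger is a sequence of ever shorter steps converging to a nonstationary point. After a secant update, the previous step is a descent direction of moderate curvature. We show that tCG can then stop at another very short step only if that step makes a better angle with the negative gradient, and by a definite amount (Lemma 3.2). This can happen only $O(d)$ times in succession.

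Several ingredients are classical. The CG identities come from [HS52]. The averaging of CG iterates, which we use only in a proof, is residual smoothing [ZW94, CG96]. Angle estimates for truncated CG directions appear in the truncated Newton literature [DS83, GLL89]. The summation of radii in Lemma 4.1 follows Powell's arguments, and Lemma 4.5 follows the usual passage from a limit inferior to a limit [CGT00]. The new element is the gain in angle from one outer iteration to the next. Local convergence, for which see [ABG07, RB24], is not our subject.

Section 2 states the algorithm and the assumptions. Section 3 studies the tCG step. Section 4 contains the convergence and complexity theorems and the examples that delimit them. Quasi-Newton updates are treated in Section 5, and Section 6 concludes.

## 2 The general algorithm

Let $M$ be a Riemannian manifold of finite dimension $d$. Let $R$ be a retraction, so that $R_x:T_xM\to M$ satisfies $R_x(0)=x$ and $\mathrm DR_x(0)=\mathrm{id}$. Inner products, norms and the semidefinite order $\preceq$ refer to the Riemannian metric. Arithmetic is exact.

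We write $g_k=\operatorname{grad}f(x_k)$. Given a symmetric operator $H_k$ on $T_{x_k}M$, the model is

$$m_k(\eta)=f(x_k)+\langle g_k,\eta\rangle+\tfrac12\langle\eta,H_k\eta\rangle .$$

Fix $\kappa\in(0,1)$ and $\theta\ge0$. The tolerance of the inner iteration is that of [ABG07, (11)]:

$$\tau_k=\tau(\|g_k\|),\qquad \tau(t)=t\min\{t^\theta,\kappa\}. \tag{2}$$

The function $\tau$ is continuous and increasing, and $\tau(t)<t$ for $t>0$. The value $\theta=0$ gives the constant forcing term $\kappa$.

**Algorithm 1 (RTR [ABG07]).** Choose $x_0\in M$, $0<\Delta_0<\bar\Delta$ and $\rho'\in[0,\frac14)$. For $k=0,1,2,\dots$:

1. Compute $\eta_k$ by Algorithm 2 below, with data $(g_k,H_k,\Delta_k,\tau_k)$.
2. Evaluate $\rho_k=\dfrac{f(x_k)-f(R_{x_k}\eta_k)}{m_k(0)-m_k(\eta_k)}$.
3. If $\rho_k<\frac14$, set $\Delta_{k+1}=\Delta_k/4$. If $\rho_k>\frac34$ and $\|\eta_k\|=\Delta_k$, set $\Delta_{k+1}=\min\{2\Delta_k,\bar\Delta\}$. Otherwise set $\Delta_{k+1}=\Delta_k$.
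4. If $\rho_k>\rho'$, accept the step: $x_{k+1}=R_{x_k}\eta_k$. Otherwise reject it: $x_{k+1}=x_k$.

The algorithm stops if $g_k=0$. In statements about limits we assume that this does not happen. We make the following assumptions, with constants $L,\delta>0$.

**(A1)** The function $f$ is $C^1$ and bounded below. We put $F=f(x_0)-\inf f$.

**(A2)** If $f(x)\le f(x_0)$ and $\|\xi\|\le\delta$, then
$$f(R_x\xi)\le f(x)+\langle\operatorname{grad}f(x),\xi\rangle+\tfrac L2\|\xi\|^2 .$$

**(A3)** For each $k$ a linear isometry $\mathcal T_k:T_{x_k}M\to T_{x_{k+1}}M$ is given, equal to the identity if the step is rejected, and
$$\|g_{k+1}-\mathcal T_kg_k\|\le L\|\eta_k\|\qquad\text{whenever }\|\eta_k\|\le\delta .$$

We use the notation $s_k=\mathcal T_k\eta_k$ and $\widetilde H_k=\mathcal T_kH_k\mathcal T_k^{-1}$. The next definition replaces the boundedness of $\|H_k\|$.

**Definition 2.1 (secant-bounded operators).** Let $\{\beta_k\}$ be positive and nondecreasing. The operators $H_k$ are *secant-bounded* by $\{\beta_k\}$ if $H_k\succeq-\beta_kI$ for all $k$, and if for every $k$ with $\|\eta_k\|\le\delta$ at least one of the following holds:

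$$\langle s_k,H_{k+1}s_k\rangle\le\beta_{k+1}\|s_k\|^2, \tag{S1}$$

$$H_{k+1}\preceq\widetilde H_k. \tag{S2}$$

We denote by $U$ the set of indices $k$ for which (S1) holds or $\|\eta_k\|>\delta$. Thus (S2) holds for every $k\notin U$.

### 2.1 Discussion

Assumptions (A1)–(A3) follow from those of [ABG07, Thm. 4.4]. The radial Lipschitz condition imposed there gives (A2). That theorem also assumes a positive injectivity radius, a gradient that is $\beta_1$-Lipschitz with respect to parallel transport, and $\mu\operatorname{dist}(x,R_x\xi)\le\|\xi\|$ for small $\xi$. For small $\delta$, (A3) then holds with $L\ge\beta_1/\mu$ and with $\mathcal T_k$ the parallel transport along a minimizing geodesic. We do not need $M$ to be complete.

Condition (S1) is what a secant equation provides, and (S2) is what a skipped update provides. Condition (S1) imposes no limit on growth. If $d\ge2$, one can add to $H_{k+1}$ any positive semidefinite operator that annihilates $s_k$, and (S1) remains true.

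## 3 Computing a trust-region step

In this section the outer index is dropped.

**Algorithm 2 (tCG [Ste83, Toi81]).** The data are $g\ne0$, a symmetric operator $H$, a radius $\Delta>0$ and a tolerance $\tau\in(0,\|g\|)$. Set $\eta^0=0$, $r_0=g$, $p_0=-g$. For $j=0,1,2,\dots$:

1. If $\langle p_j,Hp_j\rangle>0$, set $\alpha_j=\|r_j\|^2/\langle p_j,Hp_j\rangle$ and $\eta^{j+1}=\eta^j+\alpha_jp_j$.
2. If $\langle p_j,Hp_j\rangle\le0$ or $\|\eta^{j+1}\|\ge\Delta$, return $\eta=\eta^j+tp_j$, where $t>0$ is such that $\|\eta\|=\Delta$. This is a *boundary step*.
3. Set $r_{j+1}=r_j+\alpha_jHp_j$. If $\|r_{j+1}\|\le\tau$, return $\eta=\eta^{j+1}$. This is an *interior step*.
4. Set $p_{j+1}=-r_{j+1}+(\|r_{j+1}\|^2/\|r_j\|^2)\,p_j$.

In step 2 we always take the positive root, as in the explicit formula of [ABG07, §3].

We use the standard identities of [HS52]. They require only that $H$ be symmetric and that the vectors involved be defined. One has $r_j=g+H\eta^j$, the residuals $r_j$ are pairwise orthogonal, and $\langle p_i,Hp_j\rangle=0$ for $i\ne j$.

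Let $p_0,\dots,p_{n-1}$ be the directions used by the algorithm. We put

$$e=-\langle g,\eta\rangle,\qquad \sigma=\frac e{\|\eta\|},\qquad w=\sum_{j=0}^{n-1}\|r_j\|^{-2},$$

and we call $\sigma$ the *slope* of the step.

**Lemma 3.1 (slope of the step).** *For any symmetric $H$, one has $n\le d$, $e>0$ and*

$$\sigma^{-2}\le w\le d/\tau^2. \tag{3}$$

*Moreover $\langle\eta,H\eta\rangle\le e$, with equality for an interior step. In particular $m(0)-m(\eta)\ge e/2$.*

*Proof.* The vectors $r_0,\dots,r_{n-1}$ are orthogonal and have norms larger than $\tau$. Hence $n\le d$ and $w\le d/\tau^2$.

The recurrence in step 4 gives $p_j=-\|r_j\|^2\sum_{i\le j}r_i/\|r_i\|^2$. By orthogonality, for $j<n$,

$$-\langle g,p_j\rangle=\|r_j\|^2,\qquad \|p_j\|\le\|r_j\|^2\sqrt w .$$

The output has the form $\eta=\sum_{j<n}t_jp_j$, with $t_j>0$ and $t_j\langle p_j,Hp_j\rangle\le\|r_j\|^2$. The last inequality is an equality for every $j$ if the step is interior. Therefore $e=\sum_jt_j\|r_j\|^2>0$, and

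$$\|\eta\|\le\sum_{j<n}t_j\|p_j\|\le e\sqrt w. \tag{4}$$

This proves (3). By conjugacy, $\langle\eta,H\eta\rangle=\sum_jt_j^2\langle p_j,Hp_j\rangle\le e$, with equality for an interior step. ∎

The next lemma is the key to the paper. It compares the slope of an interior step with the slope of any direction of moderate curvature.

**Lemma 3.2 (gain in slope).** *Let $\beta>0$ and $H\succeq-\beta I$, and let $u$ be a unit vector with $\langle u,Hu\rangle\le\beta$. Suppose that Algorithm 2 returns an interior step and that*

$$\nu:=-\langle g,u\rangle-\sqrt{2\beta e}-3\beta\sqrt d\,\frac e\tau>0 .$$

*Then*

$$\sigma^{-2}\le\nu^{-2}-\tau^{-2}. \tag{5}$$

*Proof.* Let $\bar\eta$ be any convex combination of $\eta^0,\dots,\eta^n$. Then $\bar\eta=\sum_{j<n}\bar t_jp_j$ with $0\le\bar t_j\le\alpha_j$. By conjugacy, (3) and (4),

$$\langle\bar\eta,H\bar\eta\rangle\le e,\qquad\|\bar\eta\|\le\ell:=\sqrt d\,e/\tau .$$

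The Cauchy–Schwarz inequality for the positive semidefinite operator $H+\beta I$ gives

$$|\langle u,H\bar\eta\rangle|\le\sqrt{2\beta}\,\sqrt{e+\beta\ell^2}+\beta\ell\le\sqrt{2\beta e}+3\beta\ell .$$

Consequently

$$\|g+H\bar\eta\|\ge-\langle u,g+H\bar\eta\rangle\ge\nu. \tag{6}$$

Taking $\bar\eta=\eta^n$ shows that $r_n\ne0$. Now put $W=w+\|r_n\|^{-2}$ and take

$$\bar\eta=W^{-1}\sum_{j=0}^n\|r_j\|^{-2}\eta^j .$$

Then $g+H\bar\eta=W^{-1}\sum_{j=0}^n\|r_j\|^{-2}r_j$, which has norm $W^{-1/2}$ by orthogonality. So (6) yields $W\le\nu^{-2}$. The stopping test gives $\|r_n\|\le\tau$, and hence

$$\sigma^{-2}\le w=W-\|r_n\|^{-2}\le\nu^{-2}-\tau^{-2}. \qquad ∎$$

The gain $\tau^{-2}$ in (5) comes from the last residual. This residual passes the stopping test, so it contributes at least $\tau^{-2}$ to $W$. It is not used to build the step, so it does not appear in $w$.

## 4 Convergence analysis

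Throughout this section (A1)–(A3) are in force, and the iterates come from Algorithm 1 with the inner iteration of Algorithm 2. We write $e_k$ and $\sigma_k$ for the quantities $e$ and $\sigma$ at iteration $k$.

By Lemma 3.1, $\sigma_k\ge\tau_k/\sqrt d$, and every accepted step satisfies

$$f(x_k)-f(x_{k+1})\ \ge\ \frac{\rho_k}2\,e_k\ \ge\ \frac{\rho_k\tau_k}{2\sqrt d}\,\|\eta_k\|. \tag{7}$$

In particular, $f(x_k)$ is nonincreasing and convergent. Every step with $\rho_k\ge\frac14$ is accepted.

### 4.1 Global convergence

We begin with three lemmas. The first makes no assumption on the operators $H_k$.

**Lemma 4.1 (finite length).** *If $\inf_k\|g_k\|>0$, then $\sum_k\|\eta_k\|<\infty$, the sum including rejected steps. Moreover, $\|g_k\|$ converges to a positive limit.*

*Proof.* Let $\tau_*=\inf_k\tau_k>0$. By (7),

$$\sum_{\rho_k\ge1/4}\|\eta_k\|\le8\sqrt d\,F/\tau_* .$$

If $\rho_k<\frac14$, then $\Delta_{k+1}-\Delta_k=-\frac34\Delta_k$. Otherwise $\Delta_{k+1}-\Delta_k\le\|\eta_k\|$, because the radius grows only when $\|\eta_k\|=\Delta_k$. Summing these relations gives

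$$\tfrac34\sum_{\rho_k<1/4}\Delta_k\le\Delta_0+\sum_{\rho_k\ge1/4}\|\eta_k\|<\infty .$$

Since $\|\eta_k\|\le\Delta_k$, the first claim follows. For large $k$ we thus have $\|\eta_k\|\le\delta$, and (A3) gives $\big|\|g_{k+1}\|-\|g_k\|\big|\le L\|\eta_k\|$. Hence $\|g_k\|$ converges. ∎

The second lemma uses only the lower bound on the operators.

**Lemma 4.2 (trust-region radius).** *Let $\{\beta_j\}$ be positive and nondecreasing, with $H_j\succeq-\beta_jI$ for all $j$. If $\tau_j\ge\tau>0$ for all $j<k$, then*

$$\Delta_k\ge\min\Big\{\Delta_0,\ \frac\delta4,\ \frac{\tau}{4\sqrt d\,(L+\beta_k)}\Big\}.$$

*Proof.* Let $j<k$. Suppose that $\|\eta_j\|\le\delta$ and $(L+\beta_j)\|\eta_j\|\le\sigma_j$. By (A2), the actual decrease is at least $e_j-\frac L2\|\eta_j\|^2$. The model decrease is at most $e_j+\frac{\beta_j}2\|\eta_j\|^2$. The actual decrease minus one quarter of the model decrease is therefore at least

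$$\tfrac34e_j-\tfrac12(L+\beta_j)\|\eta_j\|^2\ge\tfrac14e_j>0,$$

so $\rho_j>\frac14$. It follows that the radius is reduced at iteration $j$ only if

$$\Delta_j\ge\|\eta_j\|>\min\Big\{\delta,\ \frac\tau{\sqrt d\,(L+\beta_j)}\Big\}.$$

A reduction divides the radius by $4$, and $\beta_j\le\beta_k$. The claim follows by induction. ∎

The third lemma shows that very short steps cannot persist through many updates.

**Lemma 4.3 (blocks of updates).** *Let the operators be secant-bounded by $\{\beta_k\}$. Let $k_0<k_1<\dots<k_{8d}$ be consecutive elements of $U$, and let $J=\{k_0,k_0+1,\dots,k_{8d}\}$. Suppose that, for some $\tau>0$,*

$$\tau\le\tau_k\le2\tau\ \text{ and }\ \|\eta_k\|\le\delta\quad(k\in J),\qquad L\sum_{k\in J}\|\eta_k\|\le2^{-6}\tau d^{-3/2}. \tag{8}$$

*Then there is $k\in\{k_1,\dots,k_{8d}\}$ such that either $\eta_k$ is a boundary step or*

$$e_k>\frac{2^{-15}\,\tau^2}{\beta_kd^3}. \tag{9}$$

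*Proof.* Assume that all these steps are interior and that none satisfies (9). Put $q_i=\tau^2/\sigma_{k_i}^2$. By (3), $0<q_i\le d$ for $0\le i\le8d$.

Fix $i\ge1$, and write $j=k_{i-1}$ and $k=k_i$. Define the unit vector

$$u=\mathcal T_{k-1}\cdots\mathcal T_j\,\eta_j/\|\eta_j\|\in T_{x_k}M .$$

Condition (S1) holds at $j$, and (S2) holds at every index strictly between $j$ and $k$. Hence

$$\langle u,H_ku\rangle\le\beta_{j+1}\le\beta_k .$$

The maps $\mathcal T_l$ are isometries, so (A3) and (8) give

$$-\langle g_k,u\rangle\ge\sigma_j-L\sum_{l=j}^{k-1}\|\eta_l\|\ge\sigma_j-2^{-6}\tau d^{-3/2}.$$

Since (9) fails at $k$ and $\tau_k\ge\tau$,

$$\sqrt{2\beta_ke_k}+3\beta_k\sqrt d\,\frac{e_k}{\tau_k}\le2^{-7}\tau d^{-3/2}+3\cdot2^{-15}\tau d^{-5/2}\le2^{-6}\tau d^{-3/2}.$$

Recall that $\sigma_j\ge\tau/\sqrt d$. The number $\nu$ of Lemma 3.2, at iteration $k$, therefore satisfies

$$\nu\ge\sigma_j-2^{-5}\tau d^{-3/2}\ge\Big(1-\frac1{32d}\Big)\sigma_j>0 .$$

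We multiply (5) by $\tau^2$ and use $\tau_k\le2\tau$. Since $(1-t)^{-2}\le1+4t$ for $0\le t\le\frac1{32}$, and $q_{i-1}\le d$, we obtain

$$q_i\le\Big(1+\frac1{8d}\Big)q_{i-1}-\frac14\le q_{i-1}-\frac18 .$$

Hence $q_{8d}\le q_0-d\le0$, which is impossible. ∎

We can now prove the first convergence result. It holds for every $\rho'\in[0,\frac14)$.

**Theorem 4.4.** *Assume (A1)–(A3). Let the operators in Algorithms 1–2 be secant-bounded by $\{\beta_k\}$, with*

$$\sum_{k\in U}\frac1{\beta_k}=\infty. \tag{10}$$

*Then $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Suppose not. Since no $g_k$ vanishes, $\inf_k\|g_k\|>0$. By Lemma 4.1, $\sum_k\|\eta_k\|<\infty$ and $\|g_k\|\to\gamma>0$.

Put $\tau=\frac23\tau(\gamma)$. There is an index $K$ such that (8) holds for every interval $J$ of indices beyond $K$. By (10), the set $U$ is infinite. Split its elements beyond $K$ into successive blocks $B_1,B_2,\dots$, each with $8d+1$ elements.

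Lemma 4.3 gives an index $k(i)\in B_i$ at which either the step is a boundary step or (9) holds. In the first case $\|\eta_{k(i)}\|=\Delta_{k(i)}$, which is bounded below by Lemma 4.2. In the second case $\|\eta_{k(i)}\|\ge e_{k(i)}/\sup_k\|g_k\|$. Since $\beta_k\ge\beta_0>0$, in both cases

$$\|\eta_{k(i)}\|\ge c/\beta_{k(i)},$$

with $c>0$ independent of $i$. Because $\{\beta_k\}$ is nondecreasing,

$$\sum_{i\ge1}\ \sum_{k\in B_{i+1}}\frac1{\beta_k}\le(8d+1)\sum_{i\ge1}\frac1{\beta_{k(i)}}\le\frac{8d+1}c\sum_k\|\eta_k\|<\infty .$$

This contradicts (10). ∎

To pass to the whole sequence we need $\rho'>0$. An example of Yuan [Yua98] shows that this is needed even for bounded operators. No assumption on $H_k$ enters this step.

**Lemma 4.5.** *Let $\rho'>0$, and let the $H_k$ be arbitrary symmetric operators. If $\liminf_k\|g_k\|=0$, then $\|g_k\|\to0$.*

*Proof.* Otherwise there is $a>0$ such that $\|g_m\|\ge2a$ for infinitely many $m$. For such an $m$, let $l>m$ be the first index with $\|g_l\|<a$. Then $\tau_k\ge\tau(a)$ for $m\le k<l$.

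Consider the accepted steps with $m\le k<l$. Either one of them is longer than $\delta$, or (A3) shows that their lengths add up to at least $a/L$. In both cases (7) gives

$$f(x_m)-f(x_l)\ge\frac{\rho'\,\tau(a)}{2\sqrt d}\min\{\delta,\ a/L\}.$$

This cannot hold for arbitrarily large $m$, since $f(x_k)$ converges. ∎

Theorem 4.4 and Lemma 4.5 together give the main result.

**Theorem 4.6 (global convergence).** *Assume (A1)–(A3) and $\rho'\in(0,\frac14)$. Let the operators in Algorithms 1–2 be secant-bounded by a sequence $\{\beta_k\}$ that satisfies (10). Then*

$$\lim_{k\to\infty}\operatorname{grad}f(x_k)=0 .$$

In two important cases, (10) need not be checked separately.

**Corollary 4.7.** *Assume (A1)–(A3) and $\rho'\in(0,\frac14)$. Then Algorithms 1–2 give $\operatorname{grad}f(x_k)\to0$ in each of the following cases.*

*(a) The operators are secant-bounded by a constant $\beta$.*

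*(b) The operators satisfy the growth condition (1).*

*Proof.* (a) If $U$ is infinite, then (10) holds. If $U$ is finite, then (S2) holds for all large $k$, so the largest eigenvalue of $H_k$ is bounded above. After increasing $\beta$, every index belongs to $U$, and again (10) holds.

(b) Take $\beta_k=1+\max_{j\le k}\|H_j\|$. Every index belongs to $U$, and (10) is (1). ∎

For the tCG solver, [ABG07, Thm. 4.4] is the special case of either (a) or (b) in which $\|H_k\|$ is bounded. Case (b) strengthens the conclusion of Powell and Toint for this solver. Case (a) allows growth at any rate.

### 4.2 Iteration complexity

If updates may be skipped at will, the total number of iterations admits no bound independent of $\|H_k\|$, since a very large operator could be kept for a very long time. We therefore count the iterations that belong to $U$ or are rejected.

**Theorem 4.8 (complexity).** *Assume (A1)–(A3), $\rho'\in[0,\frac14)$ and $\theta\in[0,1]$. Let the operators be secant-bounded by a constant $\beta$, and put $\Lambda=L+\beta$. Let $\varepsilon>0$ be such that $\tau:=\tau(\varepsilon)\le\Lambda\min\{\Delta_0,\delta\}$. If $\|g_k\|>\varepsilon$ for all $k<K$, then the number of indices $k<K$ that belong to $U$ or are rejected is at most*

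$$(8d+2)\Big(1+\log_4\frac{4\sqrt d\,\Lambda\Delta_0}{\tau}+\frac{2^{19}d^3\Lambda F}{\tau^2}\Big). \tag{11}$$

*In particular, suppose that every accepted iteration belongs to $U$. Then $K$ itself is bounded by (11), which is $O(d^4\varepsilon^{-2-2\theta})$ as $\varepsilon\to0$.*

*Proof.* Only indices $k<K$ are considered, so $\tau_k\ge\tau$. Call $k$ *good* if $\rho_k\ge\frac14$, and *bad* otherwise. All rejected iterations are bad. By (7),

$$\sum_{k\text{ good}}e_k\le8F. \tag{12}$$

By Lemma 4.2, $\Delta_k\ge\Delta_*:=\tau/(4\sqrt d\,\Lambda)$ for $k\le K$. So every boundary step has

$$e_k\ge\frac{\tau\Delta_*}{\sqrt d}=\frac{\tau^2}{4d\Lambda}. \tag{13}$$

By (12) and (13), there are at most $32d\Lambda F/\tau^2$ good boundary steps. Only these steps can increase the radius, each by a factor of at most $2$. Each bad iteration divides the radius by $4$. Since $\Delta_K\ge\Delta_*$, the number $N$ of bad iterations satisfies

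$$N\le\frac{16d\Lambda F}{\tau^2}+\log_4\frac{\Delta_0}{\Delta_*}. \tag{14}$$

Split the elements of $U$ below $K$ into successive blocks of $8d+1$ elements, leaving at most $8d$ over. Each block spans an interval $J$ of indices, and these intervals are disjoint. Put $e_*=2^{-15}\tau^2/(\Lambda d^3)$. We claim that each $J$ contains a bad iteration or satisfies $\sum_{k\in J}e_k>e_*$.

Suppose that neither holds. By (13), all steps in $J$ are interior. By (3),

$$\sum_{k\in J}\|\eta_k\|\le\frac{\sqrt d\,e_*}\tau=\frac{2^{-15}\tau}{\Lambda d^{5/2}}\le\delta .$$

By (A3), the norms $\|g_k\|$ for $k\in J$ differ from one another by at most $2^{-15}\tau<2^{-15}\varepsilon$. Their ratios are thus at most $1+2^{-15}$. For $a\ge1$ and $\theta\le1$ one has $\tau(at)\le a^2\tau(t)$. Hence (8) holds with $\tau'=\min_{k\in J}\tau_k\ge\tau$ in place of $\tau$. Lemma 4.3 now gives an index in $J$ with $e_k>e_*$. This contradiction proves the claim.

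By the claim and (12), the number of blocks is at most $N+8F/e_*$. Adding the leftover elements of $U$ and the rejected iterations, the count in the theorem is at most $(8d+2)(1+N+8F/e_*)$. Inserting (14) gives (11). ∎

For $\theta=0$, the order $\varepsilon^{-2}$ is the one known for bounded operators [BAC19]. Here it is obtained with no bound on $\|H_k\|$, at the price of a factor polynomial in $d$. We have not tried to optimize this factor.

### 4.3 Role of the assumptions

The following examples are set in Euclidean space, with $R_x\xi=x+\xi$ and $\mathcal T_k=I$. All of them satisfy (A1)–(A3), and in all of them $\inf_k\|g_k\|>0$. We denote by $h_T$ a smooth function on $\mathbb R$ that equals $-t$ for $t\le T$ and is constant for $t\ge T+1$.

**Example 4.9 (the series must diverge; compare [Toi88]).** Let $\{\beta_k\}$ be positive and nondecreasing, with $\sum_k1/\beta_k<T<\infty$. Take $f=h_T$, $x_0=0$, $\Delta_0>1/\beta_0$ and $H_k=\beta_k$. Condition (S1) holds at every index. The steps are $\eta_k=1/\beta_k$, with $\rho_k=2$, and $|g_k|=1$ for all $k$.

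**Example 4.10 (the lower bound cannot be omitted).** Take $f=h_2$, $x_0=0$, $\Delta_0=1$ and $H_k=-8\cdot4^k$. Both (S1) and (S2) hold. By induction, $\eta_k=\Delta_k=4^{-k}$ and $\rho_k=\frac15$. All iterates and trial points lie in $[0,\frac43]$, so $|g_k|=1$ for all $k$.

The theorem in [ABG07] applies to any solver that achieves a fraction of the Cauchy decrease. The last two examples show that this generality cannot be retained.

**Example 4.11 (Cauchy steps fail).** Let $f(x)=\frac12\langle x,Ax\rangle$ with $A=\operatorname{diag}(1,2)$. Take $g_0=(1,1)$, $\Delta_0=1$ and $H_0=8I$. Use the steps $\eta_k=-t_kg_k$, where $t_k=\|g_k\|^2/\langle g_k,H_kg_k\rangle$. We choose the operators inductively so that $t_k\le2^{-k-3}$.

Since $g_{k+1}=(I-t_kA)g_k$, both components of $g_k$ then stay in $[\frac12,1]$. The steps lie inside the trust region, so they are the Cauchy steps, and $\rho_k\ge2-2t_k>1$.

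Let $v_k$ be a unit vector orthogonal to $g_k$. Since $g_k$ is not an eigenvector of $A$,

$$\langle v_k,g_{k+1}\rangle=-t_k\langle v_k,Ag_k\rangle\ne0 .$$

Hence $H_{k+1}=A+c_kv_kv_k^T$ gives $t_{k+1}\le2^{-k-4}$ when $c_k>0$ is large enough. These operators are positive definite and satisfy the secant equation $H_{k+1}\eta_k=g_{k+1}-g_k$.

**Example 4.12 (exact subproblem solutions fail).** On $\mathbb R^2$, let $f(x)=h_2(\langle u,x\rangle)$ with $u=(1,0)$. Take $x_0=0$ and $\Delta_0=2$. Put $a_k=2^{-k-1}$ and $\xi_k=(a_k,(-1)^k)$. Let $z_k$ be a unit vector orthogonal to $\xi_k$, and set

$$H_k=a_k^{-1}uu^T+z_kz_k^T .$$

This operator is positive definite, and $H_k\xi_k=u$. As long as $g_k=-u$, the exact solution of the subproblem is $\eta_k=\xi_k$, and $\rho_k=2$. The first coordinate of $x_k$ stays below $1$, so $g_k=-u$ for all $k$. Finally,

$$\langle\xi_k,H_{k+1}\xi_k\rangle\le2a_k+\|\xi_k\|^2\le2\|\xi_k\|^2,$$

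so the operators are secant-bounded by $\beta=2$.

## 5 Applications

### 5.1 Checklist

To apply the theory one needs (A1)–(A3) and a rule for updating $H_k$. The assumptions hold in two common situations.

- The manifold is $\mathbb R^d$, with $R_x\xi=x+\xi$ and $\mathcal T_k=I$, and $f$ is bounded below with Lipschitz gradient.
- The manifold is compact, $f$ and $R$ are smooth, and for accepted steps $\mathcal T_k$ is the parallel transport along $t\mapsto R_{x_k}(t\eta_k)$.

In the second situation, compactness bounds the Hessian of $f$ and the first two derivatives of the retraction curves with $\|\xi\|\le\bar\Delta$. This gives (A2) and (A3) with $\delta=\bar\Delta$.

Below, $H_{k+1}=H_k$ after a rejected step. After an accepted step we put $y_k=g_{k+1}-\mathcal T_kg_k$. We write $vv^*$ for the operator $\xi\mapsto\langle v,\xi\rangle v$.

### 5.2 Positive semidefinite secant updates

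**Corollary 5.1.** *Assume (A1)–(A3), $\rho'\in(0,\frac14)$ and $H_0\succeq0$. After each accepted step, let $H_{k+1}$ be either $\widetilde H_k$ or any positive semidefinite operator with $H_{k+1}s_k=y_k$. Then Algorithms 1–2 give $\operatorname{grad}f(x_k)\to0$.*

*Proof.* If the secant equation holds and $\|\eta_k\|\le\delta$, then (A3) gives

$$\langle s_k,H_{k+1}s_k\rangle=\langle s_k,y_k\rangle\le L\|s_k\|^2 .$$

If the update is skipped or the step is rejected, then (S2) holds. So Corollary 4.7(a) applies with $\beta=L$. ∎

The corollary covers the BFGS update

$$H_{k+1}=\widetilde H_k-\frac{(\widetilde H_ks_k)(\widetilde H_ks_k)^*}{\langle s_k,\widetilde H_ks_k\rangle}+\frac{y_ky_k^*}{\langle s_k,y_k\rangle}, \tag{15}$$

started from $H_0\succ0$ and skipped whenever $\langle s_k,y_k\rangle\le0$. No convexity of $f$ is assumed, and $\langle s_k,y_k\rangle$ may be positive and arbitrarily small. The corollary applies equally to DFP, to the Broyden class between the two, and to limited-memory BFGS with any positive scaling.

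A complexity bound is obtained if, instead of skipping, one omits from (15) each fraction whose denominator is not positive. The operators remain positive semidefinite, and

$$\langle s_k,H_{k+1}s_k\rangle=\max\{0,\langle s_k,y_k\rangle\}.$$

Every accepted iteration then belongs to $U$, with $\beta=L$. By Theorem 4.8 with $\theta=0$, this BFGS method reaches $\|g_k\|\le\varepsilon$ within $O(d^4\varepsilon^{-2})$ iterations.

### 5.3 The damped BFGS update

Powell's damping [Pow78] is the other standard way to keep (15) positive definite. Put $b_k=\widetilde H_ks_k$ and $a_k=\langle s_k,b_k\rangle$. In (15), the vector $y_k$ is replaced by $\bar y_k=\phi_ky_k+(1-\phi_k)b_k$, where

$$\phi_k=1\ \text{ if }\ \langle s_k,y_k\rangle\ge\frac{a_k}5,\qquad \phi_k=\frac{4a_k}{5(a_k-\langle s_k,y_k\rangle)}\ \text{ otherwise}.$$

Damped updates need not satisfy (S1) or (S2) with a fixed $\beta$, so a separate argument is required.

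**Corollary 5.2.** *Assume (A1)–(A3), $\rho'\in(0,\frac14)$ and $H_0\succ0$. If the damped BFGS update is made after each accepted step, then Algorithms 1–2 give $\operatorname{grad}f(x_k)\to0$.*

*Proof.* By Lemma 4.5, it suffices to exclude $\inf_k\|g_k\|>0$. Suppose that this inequality holds. Then $\sum_k\|\eta_k\|<\infty$ by Lemma 4.1, and $\sigma_k\ge\sigma_*>0$ by (3).

The operators are positive definite, so Lemma 4.2 bounds the radii away from zero. Hence all steps with large $k$ are interior. For such an accepted step, Lemma 3.1 gives $a_k=e_k\ge\sigma_*\|\eta_k\|$. For large $k$ it follows that

$$|\langle s_k,y_k\rangle|\le L\|\eta_k\|^2\le a_k/10 .$$

So the damping is active, $\langle s_k,\bar y_k\rangle=a_k/5$, and $\frac8{11}\le\phi_k\le\frac89$. Now

$$\bar y_k\bar y_k^*\preceq2(1-\phi_k)^2b_kb_k^*+2y_ky_k^*,\qquad 10(1-\phi_k)^2\le\tfrac{90}{121}<1 .$$

Inserting these bounds in the update gives

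$$H_{k+1}\preceq\widetilde H_k+\frac{10\|y_k\|^2}{a_k}I\preceq\widetilde H_k+\frac{10L^2}{\sigma_*}\|\eta_k\|\,I .$$

The increments are summable, so $\|H_k\|$ is bounded. Corollary 4.7 then gives $g_k\to0$, a contradiction. ∎

## 6 Conclusion

For the RTR method with residual-based truncated CG, in finite dimension and under (A1)–(A3), global convergence does not require an upper bound on the model Hessians. A lower bound suffices, together with a bound on the curvature along the last step whenever the operator may increase. With a positive acceptance threshold, the gradient therefore tends to zero for the BFGS and DFP updates on nonconvex functions. With a constant forcing term and the curvature bound at every accepted step, the iteration complexity is $O(d^4\varepsilon^{-2})$.

Three questions are not settled here. Example 4.12 satisfies (S1) but not the secant equation, so it does not decide whether BFGS converges with exact subproblem solutions. Indefinite updates such as SR1 are covered only when their negative part is controlled. Finally, we do not know the best dependence on $d$ in (11).
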